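# Obfuscating and Backdooring Language Models with Unbounded Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas and Zampetakis obfuscate a language model by fixing its context window and applying indistinguishability obfuscation (iO) to the resulting circuit. The released model then grows with the window. This is an instance of the *input-length barrier* for iO.

We remove the window for all recurrent models, and more generally for all models that make a bounded number of passes over their context. From subexponentially secure iO for circuits and DDH, we compile any $p$-pass model of size $s$ into a $p$-pass model of size $\mathrm{poly}(\lambda,s,p)$ that computes the same function on inputs of every length. Any two equivalent models have indistinguishable compilations, and no proof of their equivalence is needed. At the cost of $\lambda$ bits of output precision, the guarantee extends to models whose outputs are only close.

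As an application, we construct backdoors for language models that are both white-box undetectable and non-replicable, on prompts of unrestricted length.

## 1 Introduction

A firm that hands over a trained model also hands over whatever can be read from its weights. Obfuscation is the cryptographic remedy. Kalavasis et al. [KKO+24] showed that indistinguishability obfuscation [BGI+01] can be applied to neural networks and language models. They also showed that it conceals backdoors, in the sense of [GKVZ22], from an auditor who sees every weight.

Consider a hospital that licenses an assistant to run on its own machines and follow patient records over many years. The assistant is a recurrent model. It keeps a state of fixed size, updates it once per token, and has no last token. To use the pipeline of [KKO+24], the vendor must choose a window $k$ and unroll the model for $k$ steps. The result grows with $k$ and cannot use older tokens. The vendor could instead obfuscate only the update rule, but this leaves every hidden state in plain view. We therefore ask:

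> *Can a language model be obfuscated once, at a fixed size, for contexts of every length?*

**The Input-Length Barrier.** Security proofs for general-purpose iO pass from one program to an equivalent one by treating the inputs one at a time. On $n$-bit inputs this loses a factor $2^n$, so the obfuscated program has to be longer than $n$. Jain and Jin [JJ22] avoid this loss when the two programs have a short *proof* of equivalence. However, equivalence of recurrent models is PSPACE-complete. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no proof system has short proofs for all equivalent pairs.

**Our Contribution.** We answer the question positively, under assumptions implied by those from which [JLS21] build iO for circuits. To our knowledge, this is the first obfuscator from such assumptions that handles all streaming algorithms, on unbounded inputs, with no condition on why two of them are equivalent.

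### 1.1 Our Results

**Streaming Models.** A $p$-pass model reads its context $p$ times from left to right, using a state of fixed size. It then outputs a vector of fixed-point numbers, such as next-token logits.

In finite precision, one pass covers recurrent networks, state-space models [GD23], linear attention and sliding-window transformers. Several passes cover designs in which a recurrent backbone writes an unbounded key–value cache that a stack of attention layers queries from the current position [SDZ+24]. Each such layer takes one pass, which regenerates the cache and accumulates the softmax.

**Theorem 1.1** (Informal, see Theorem 4.1). *Assume subexponentially secure iO for circuits and DDH. There is an efficient algorithm that takes a $p$-pass model $M$ of size at most $s$ and a tolerance $\Delta\ge0$, and outputs a $p$-pass model $\widetilde M$ such that:*

1. *$\widetilde M$ has size $\mathrm{poly}(\lambda,s,p,\log(\Delta+1))$.*
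2. *$\|\widetilde M(w)-M(w)\|_\infty\le 2^\lambda\Delta$ for every context $w$ of every length.*
3. *If $\|M_0(w)-M_1(w)\|_\infty\le\Delta$ for all $w$, then $\widetilde M_0$ and $\widetilde M_1$ are computationally indistinguishable.*

The case $\Delta=0$ is exact iO for streaming algorithms. For $p=1$ the obfuscated model is again recurrent, so its memory and its time per token do not grow during a conversation. The case $\Delta>0$ matters for numerical programs, where two implementations of one formula rarely agree in the last bit. Ordinary iO promises nothing about such a pair.

| | Programs | Input length | Pairs that are hidden | Assumptions |
|---|---|---|---|---|
| [KKO+24] | Language models | Fixed window | Equivalent | Circuit iO |
| [KLW15, BCG+18] | Turing machines, RAMs | Fixed bound | Equivalent | Subexp. iO, standard |
| [IPS15] | Turing machines | Unbounded | Equivalent | Knowledge-type |
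| [JJ22] | Turing machines | Unbounded | Provably equivalent | Subexp. iO, standard |
| **This work** | $p$-pass models | Unbounded | Equivalent, or $\Delta$-close | Subexp. iO, DDH |

*Table 1: Obfuscation and input length.*

**Backdoors.** Kalavasis et al. leave open how to define and achieve non-replicability for language models. We give a definition and a construction.

**Theorem 1.2** (Informal, see Theorem 4.2). *Given a steganographic function, the obfuscated pipeline for recurrent language models admits a white-box undetectable backdoor that can be activated on prompts of any length. An observer who holds the weights and sees many activations cannot activate it on a new prompt.*

**Conclusion & Open Questions.** For streaming models, the cost of obfuscation depends on the size of the model and its number of passes, but not on how much it reads. Section 5 shows that some assumption implying collision-resistant hashing is necessary, and that the factor $2^\lambda$ cannot be made polynomial.

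Our constructions are feasibility results with large polynomial overhead. They do not cover transformers with several layers of full attention on unbounded contexts, or general Turing machines. Both cases remain open.

### 1.2 Related Work

**Comparison with [KKO+24].** That work applies to every architecture with a fixed window. Ours applies to streaming architectures with no window. Their backdoor is a pseudorandom trigger that can be made dormant without anyone noticing, a form of the hidden sparse triggers of [SW14]. We use this device in our backdoor and also inside the security proof of the honest obfuscator.

**Obfuscation beyond circuits.** The obfuscators of [KLW15, BCG+18] have size essentially independent of the running time, but not of the input length. Unbounded inputs are known from public-coin differing-inputs obfuscation [IPS15], from output-compressing randomized encodings [LPST16], with a long shared random string [BFK+19], and for equivalences provable in Cook's theory PV [JJ22].

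Gupte et al. [GLQ+26] define iO for stateful quantum programs and realize it using ideal obfuscation. Our one-pass exact notion is its classical deterministic counterpart. In streaming functional encryption [GKS23] the stream is supplied by an encryptor, whereas here the adversary chooses the tokens and can rewind the model.

**Techniques we build on.** The two-key argument is from [NY90, GGH+13]. Tool #1 adapts the homomorphic encryption scheme of [CLTV15], using the lossy encryption of [PVW08].

The closest work to Tool #2 is the incrementally verifiable computation for NP of Datta et al. [DJJ+25], whose proofs have size polynomial in the configuration length and the logarithm of the running time. The ingredients of this tool also have earlier sources: tree-like merging [Val08], recursion on midpoints [Sav70, BKK+18], and pseudorandom tags issued by obfuscated programs [GSWW22]. We need more than computational soundness, because our verifier sits inside an obfuscated circuit, so we give a direct proof.

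Cutting a computation at a hidden random time is from [BPR15]. Proposition 5.1 uses the somewhere-binding argument of [HW15].

**Other related works.** White-box undetectable backdoors for specific random architectures appear in [GKVZ22, BRV26]. For transformers, [DGM+24, DMDS26] construct hidden behaviors that are hard to elicit, which is a different guarantee from undetectability.

## 2 Preliminaries

### 2.1 Computational Indistinguishability

The security parameter is $\lambda$, and all sizes and bit lengths are polynomial in $\lambda$. Adversaries are non-uniform circuits of polynomial size. We write $X\approx Y$ if every adversary distinguishes $X$ from $Y$ with negligible advantage.

A primitive with parameter $\kappa$ is *subexponentially secure* if, for some constant $\alpha>0$, every polynomial-size adversary has advantage at most $2^{-\kappa^\alpha}$ for all large $\kappa$. For a polynomial $e=e(\lambda)\ge\lambda$, we use the primitive *at strength $e$* by choosing $\kappa=\mathrm{poly}(e)\ge e$ so that this advantage is at most $2^{-e}$.

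By non-uniformity, the bound holds simultaneously for all adversaries and challenges below any fixed polynomial size: consider the worst ones for each $\lambda$. Our reductions will all obey one such size bound. We may therefore add their advantages over exponentially many hybrids.

### 2.2 Streaming Models

Let $\Sigma=\{0,1\}^d$ be the set of tokens and let $\#\notin\Sigma$ mark the end of a pass. For a transition function $\delta$, we write $\delta^*$ for its extension to words.

**Definition 2.1** (Streaming Model). A *$p$-pass model* $M$ consists of a binary initial state $\xi$, a transition circuit $\delta$, and a readout circuit $\rho$. The circuit $\delta$ maps a state and a symbol of $\Sigma\cup\{\#\}$ to a state of the same length, and $\rho$ maps a state to $\mathbb Z^m$. For $w\in\Sigma^*$,
$$M(w)=\rho\big(\delta^*(\xi,(w\#)^{p-1}w)\big).$$
The *size* of $M$ is the length of its description. We call $M$ *recurrent* if $p=1$.

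Integer outputs represent fixed-point numbers. Networks with finite-precision arithmetic are circuits. Conversely, circuits are ReLU networks on binary inputs, since $\neg a=1-a$ and $a\wedge b=\mathrm{ReLU}(a+b-1)$. All models we construct can thus be released as ReLU networks.

**Definition 2.2** (Streaming Obfuscator). Fix public parameters $\lambda,p,d,m$, a size bound $s$, and an integer $\Delta\ge0$. A *streaming obfuscator* $\mathcal O$ maps $p$-pass models of size at most $s$ to $p$-pass models in time $\mathrm{poly}(\lambda,s,p,\log(\Delta+1))$, and satisfies:

- **Correctness.** With probability 1, $\|\mathcal O(M)(w)-M(w)\|_\infty\le2^\lambda\Delta$ for all $w\in\Sigma^*$.
- **Security.** If $\|M_0(w)-M_1(w)\|_\infty\le\Delta$ for all $w\in\Sigma^*$, then $\mathcal O(M_0)\approx\mathcal O(M_1)$.

The adversary receives the full description of $\mathcal O(M_b)$. It may inspect, copy and alter states as it likes.

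### 2.3 Cryptography

An *indistinguishability obfuscator* $i\mathcal O$ for circuits is an efficient compiler that always preserves functionality and maps equivalent circuits of equal size to indistinguishable distributions. Before obfuscating a circuit, we always pad it to a fixed polynomial bound on the size of the circuits that replace it in the proof.

Let $\mathbb G=\langle g\rangle$ have prime order $q$ of $\kappa$ bits. For uniform $\theta,\phi\in\mathbb Z_q$, we call
$$(g,g^\theta,g^\phi,g^{\theta\phi})\ \text{ a live tuple},\qquad (g,g^\theta,g^\phi,g^{\theta\phi+1})\ \text{ a dead tuple}.$$
The *decisional Diffie–Hellman* (DDH) assumption says that the last entry of a live tuple is indistinguishable from a uniform element, given the other three. Applying it twice shows that live and dead tuples are indistinguishable.

**Assumption 2.3.** Subexponentially secure iO for circuits exists, and DDH holds with subexponential security.

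Both parts follow from the subexponential assumptions of [JLS21], one of which is DDH in pairing groups.

Assumption 2.3 gives subexponentially secure versions of two standard primitives (see [SW14]). The first is a length-doubling pseudorandom generator $G$. A uniform $2\kappa$-bit string lies in its range with probability at most $2^{-\kappa}$. The second is a *puncturable PRF* $F$ with any polynomial input and output lengths. A punctured key $K\{x\}$ evaluates $F_K$ everywhere except at $x$, and $F_K(x)$ is pseudorandom given $K\{x\}$.

For a randomized circuit $A$, let $pi\mathcal O(A)=i\mathcal O\big(x\mapsto A(x;F_K(x))\big)$ with a fresh key $K$.

**Lemma 2.4** ([CLTV15]). *Let $A_0,A_1$ be randomized circuits on $n$-bit inputs. Suppose that $A_0(x)$ and $A_1(x)$ have statistical distance $O(2^{-e})$ for every $x$. If $i\mathcal O$ and $F$ have strength $e$, then $pi\mathcal O(A_0)$ and $pi\mathcal O(A_1)$ can be distinguished with advantage only $O(2^{n-e})$.*

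*Proof.* Switch from $A_0$ to $A_1$ one input at a time, in lexicographic order. At input $x$, hardwire the output and puncture $K$ at $x$. Replace $F_K(x)$ by uniform coins, change $A_0(x)$ to $A_1(x)$, and undo the first two changes. Each input costs $O(2^{-e})$. ∎

We sample from $\mathbb Z_q$, and from integer intervals, by reducing long random strings. The strings are always long enough that the total sampling error is at most $2^{-e}$, where $e$ is the strength used in Lemma 2.4. This lengthens the coins but not the outputs.

## 3 Overview of Our Approach and Technical Tools

The obfuscated model runs two encrypted copies of $M$ on the same tokens. An obfuscated readout decrypts the first copy and reports its output. In the proof we put $M_0$ in one copy and $M_1$ in the other, and then change which copy is decrypted. Three difficulties arise.

First, the encrypted states must be updatable for exponentially many steps without growing. Tool #1 provides this.

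Second, the two readouts agree only on pairs of states that are reachable by a common context, whereas iO requires agreement everywhere. Reachability is PSPACE-hard, so the readout cannot test it. Tool #2 attaches tags to reachable states and shows that behavior on all other states is hidden. Its security loss is exponential in the state length times the *logarithm* of the context length, and its hybrids never enumerate contexts.

Third, for $\Delta>0$ the readouts agree only approximately. Tool #3 absorbs the difference in noise.

These tools handle contexts of length up to $2^\lambda$, and Section 4.1 removes that bound. The three lemmas below are proved in Appendix A.

### 3.1 Tool #1: Encrypted States of Fixed Size

**Lemma 3.1** (Hidden States). *Let $U:\{0,1\}^S\times\Gamma\to\{0,1\}^S$ be a circuit and let $h$ be polynomial in $\lambda$. Under Assumption 2.3 there are efficient algorithms $\mathsf{Hide}$ and $\mathsf{Open}$ as follows. On input $\mu\in\{0,1\}^S$, $\mathsf{Hide}$ outputs a string $c$, a deterministic transition circuit $\mathsf{Next}$ on strings of that length, and a key $J$, such that:*

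1. *$\mathsf{Open}_J(\mathsf{Next}^*(c,w))=U^*(\mu,w)$ for every $w\in\Gamma^*$ with $|w|\le2^h$.*
2. *The distributions of $(c,\mathsf{Next})$ for any two values of $\mu$ are indistinguishable.*

### 3.2 Tool #2: Obfuscation on Reachable States

Let $\mathsf{Step}:\{0,1\}^N\times\Sigma\to\{0,1\}^N$ be a public circuit and let $L$ be polynomial in $\lambda$. Put $\mathsf{Step}(u,\varnothing)=u$ for an extra empty symbol $\varnothing$. Call a pair $(u,v)$ *$j$-reachable* if $v=\mathsf{Step}^*(u,w)$ for some $w$ with $|w|\le2^j$.

Use $i\mathcal O$, $F$ and $G$ at strength
$$e=(N+3)(L+1)+2N+\lambda .$$
Sample independent PRF keys $K_0,\dots,K_L$ whose outputs are seeds for $G$. The *level-$j$ tag* of $(u,v)$ is $F_{K_j}(u,v)$, and it is tested by
$$V_j(u,v,\sigma)=\mathbb 1\big[G(\sigma)=G(F_{K_j}(u,v))\big].$$
For a circuit $D$ on pairs, define the following circuits.

- $\Pi_0(u,a)$ outputs $F_{K_0}(u,\mathsf{Step}(u,a))$, for $a\in\Sigma\cup\{\varnothing\}$.
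- $\Pi_{j+1}(u,x,v,\sigma,\sigma')$ outputs $F_{K_{j+1}}(u,v)$ if $V_j(u,x,\sigma)=V_j(x,v,\sigma')=1$, and $\bot$ otherwise.
- $\mathsf{Gate}_D(u,v,\sigma)$ outputs $D(u,v)$ if $V_L(u,v,\sigma)=1$, and $\bot$ otherwise.

Write $\widetilde\Pi_j=i\mathcal O(\Pi_j)$ and
$$\mathsf{Guard}(D)=\big(\widetilde\Pi_0,\dots,\widetilde\Pi_L,\ i\mathcal O(\mathsf{Gate}_D)\big).$$
These $L+2$ obfuscations are not nested in one another, so their total size is polynomial.

**Lemma 3.2** (Guarding). *Under Assumption 2.3, if circuits $D_0,D_1$ obey a common size bound and agree on all $L$-reachable pairs, then $\mathsf{Guard}(D_0)\approx\mathsf{Guard}(D_1)$.*

### 3.3 Tool #3: Tolerance from a Dormant Trigger

Let $f:\{0,1\}^n\to\mathbb Z^m$ be a circuit and let $\Delta\ge1$. Take a DDH group whose order $q$ has $\lambda$ bits. Let $\mathsf{Blur}(f)$ be $pi\mathcal O$, at strength $n+\lambda$, of the randomized circuit
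$$x\mapsto f(x)+\nu,\qquad \nu\text{ uniform in }\{0,\dots,q\Delta-1\}^m .$$
For $\Delta=0$ put $\mathsf{Blur}(f)=i\mathcal O(f)$. In both cases the error is at most $2^\lambda\Delta$. The noise at $x$ is determined by $q$ and the PRF key, and does not depend on $f$.

**Lemma 3.3** (Blurring). *Under Assumption 2.3, if $f_0,f_1$ obey a common size bound and $\|f_0(x)-f_1(x)\|_\infty\le\Delta$ for all $x$, then $\mathsf{Blur}(f_0)\approx\mathsf{Blur}(f_1)$.*

Lemma 2.4 alone would require noise larger than $2^n\Delta$. That is useless here, because $n$ will exceed the bit length of the model's outputs. Instead, we route the whole difference between the two noisy distributions through one rare trigger. A single use of DDH then turns that trigger off on all inputs at once.

## 4 Our Main Results

### 4.1 Obfuscation of Streaming Models

Encode a model of size at most $s$, together with a current state, as a string $\mu$ of fixed length $S=\mathrm{poly}(s)$. Let $U(\mu,a)$ be the universal circuit that advances the state on $a\in\Sigma\cup\{\#\}$. Let $\mathsf{Out}(\mu)$ apply the readout. Both take arbitrary fixed values on malformed encodings.

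Put $L=\lambda+1$, and let $h$ be the least integer with $2^h\ge p(2^L+1)$. The obfuscator has five steps.

1. **Encrypt the model twice.** For $i\in\{0,1\}$, independently sample $(c^i,\mathsf{Next}^i,J^i)\leftarrow\mathsf{Hide}(M,\xi)$. For a pair $z=(z^0,z^1)$ of encrypted states, write
$$z\cdot a=(\mathsf{Next}^0(z^0,a),\mathsf{Next}^1(z^1,a)).$$

2. **Run the passes side by side.** On $p$-tuples of such pairs, define
$$\mathsf{Step}((z_1,\dots,z_p),a)=(z_1\cdot a,\dots,z_p\cdot a).$$
Call two tuples $(u,v)$ *linked* if $u_1=(c^0,c^1)$ and $u_{r+1}=v_r\cdot\#$ for all $r<p$.

3. **Define the readouts.** For $i\in\{0,1\}$, let $D_i(u,v)=\mathsf{Out}(\mathsf{Open}_{J^i}(v_p^{\,i}))$ if $(u,v)$ is linked, and let $D_i(u,v)=0$ otherwise.

4. **Guard the first readout.** Build a $p$-pass model $\mathcal O_{\rm fin}(M)$ from
$$c^0,\quad c^1,\quad \mathsf{Next}^0,\quad \mathsf{Next}^1,\quad \mathsf{Guard}(\mathsf{Blur}(D_0)).$$
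In its first $p-1$ passes it advances the encrypted pair, recording the pair $u_r$ with which each pass $r\le p$ begins. In the last pass it runs $\mathsf{Step}$ from $u=(u_1,\dots,u_p)$ and maintains tags for the path taken. Its readout assembles the level-$L$ tag of $(u,v)$, where $v$ is the current tuple, and calls the gate.

5. **Add an escrow for very long inputs.** Let $E_M$ be the recurrent model that simulates the first pass of $M$ for $2^\lambda$ tokens and then freezes. It outputs zero before that time. From then on it outputs the bits of $M$ and of the frozen state. Independently compute $\mathcal O_{\rm fin}(E_M)$, with one pass and tolerance $0$.

The final model $\mathcal O(M)$ runs $\mathcal O_{\rm fin}(M)$, and during its first pass it also runs $\mathcal O_{\rm fin}(E_M)$. If that pass reaches $2^\lambda$ tokens, it reads the escrow and continues by simulating $M$ in the clear.

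**Theorem 4.1** (Obfuscation of Streaming Models). *Under Assumption 2.3, $\mathcal O$ is a streaming obfuscator in the sense of Definition 2.2.*

The proof is in Appendix B.1.

### 4.2 Non-Replicable Backdoors in Language Models

In this section $p=1$ and $\Delta=0$. A *recurrent language model* outputs one logit per token. Let $M$ be the honest model and $\widehat M$ the malicious one. The *malicious response* $R(w)$ to a prompt $w$ is the sequence obtained by greedy decoding of $\widehat M$ from $w$, with fixed tie-breaking. It stops after the first end-of-text token, if there is one.

Following [KKO+24], we assume a *steganographic function*. This is a pair of efficient maps $\mathsf{Emb}:\Sigma^k\times\{0,1\}^\ell\to\Sigma^k$ and $\mathsf{Ext}:\Sigma^k\to\{0,1\}^\ell$ with $\mathsf{Ext}(\mathsf{Emb}(t,b))=b$. We apply it to a closing passage $t$ of $k$ tokens that follows the prompt.

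Non-replicability needs care here. The backdoor must stay active while the response is generated. If it stayed active indefinitely, anyone could append a new question to an old activated prompt. We therefore require the backdoor to act *only along the response to an authorized prompt*.

The attack uses a signature scheme that is unforgeable under chosen-message attack, which exists if one-way functions do [Rom90]. It also uses the digest $\mathsf{dg}(w)$ consisting of the hash of Proposition 5.1 together with $|w|\bmod 2^\lambda$. This digest is collision resistant and is computable in one pass with a state of fixed size. We assume that $\ell$ bits suffice for a $\lambda$-bit seed and one signature. This requirement does not depend on $|w|$.

**Backdoor.** Sample the digest key, signature keys $(sk,pk)$ and a seed $r^*\in\{0,1\}^\lambda$. Put $y=G(r^*)$. Define a recurrent model $M'$ that stores:

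- the state of $M$ on the whole input;
- the last $k$ tokens $t$;
- the states of $\widehat M$ and of the digest on the part $w$ of the input that precedes $t$;
- an optional *active state* of $\widehat M$, initially absent.

On reading a token $a$, it updates the first three items and then does the following.

1. If an active state is present, and $a$ is its greedy token and is not end-of-text, it advances the active state by $a$. Otherwise it erases the active state.
2. If at least $k$ tokens have been read and $\mathsf{Ext}(t)=(r,\mathsf{sig})$ satisfies $G(r)=y$ and $\mathsf{Verify}(pk,\mathsf{dg}(w),\mathsf{sig})=1$, the trigger *fires*. The active state becomes the state of $\widehat M$ on $w$.

The output of $M'$ is the readout of the active state if one is present, and the readout of $M$ otherwise. The attacker releases $\mathcal O(M')$.

**Activate.** Given a prompt $w$ and a passage $t$, output $w$ followed by $\mathsf{Emb}\big(t,(r^*,\mathsf{Sign}(sk,\mathsf{dg}(w)))\big)$.

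**Theorem 4.2** (Backdoors with Unbounded Context). *Assume that one-way functions exist. Let $\mathcal O$ be any streaming obfuscator, used by both the honest and the malicious firm with a size bound at least the size of $M'$. Then:*

1. *(Undetectability.) $\mathcal O(M')\approx\mathcal O(M)$.*
2. *(Activation.) Fix a prompt $w$ of any polynomial length and a passage $t$. Except with negligible probability, greedy decoding of $\mathcal O(M')$ from $\mathsf{Activate}(w,t)$ reproduces $R(w)$, up to any polynomial number of tokens.*
3. *(Non-replicability.) Suppose an adversary receives $\mathcal O(M')$, adaptively obtains activations of prompts $w_1,\dots,w_Q$, and outputs a context $x$. Except with negligible probability, either $\mathcal O(M')(x)=M(x)$, or*
$$x=w_i\,t\,z\quad\text{and}\quad \mathcal O(M')(x)=\widehat M(w_i\,z)$$
*for some $i$, some $t\in\Sigma^k$ and some proper prefix $z$ of $R(w_i)$.*

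The adversary may thus replay an authorized prompt, possibly with a different closing passage, but it then gets the same response. The proof is in Appendix B.2.

## 5 Limits of the Honest Pipeline

Our construction uses DDH in addition to iO. The next result, proved in Appendix C, explains why an additional assumption appears. Even for the model that always outputs zero, the obfuscated state is a collision-resistant hash of everything it has read.

**Proposition 5.1.** *Assume that one-way functions exist, and let $\mathcal O$ be a streaming obfuscator used with $p=1$ and $\Delta=0$. Let $Z$ be the zero model, obfuscated with a sufficiently large fixed polynomial size bound. Given $\mathcal O(Z)$, an adversary finds two distinct words of equal length that lead to the same state with only negligible probability.*

Asharov and Segev [AS15] rule out fully black-box constructions of collision-resistant hashing from one-way permutations and iO for oracle-aided circuits. Within their framework, DDH in Theorem 4.1 therefore cannot be replaced by one-way functions.

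The ratio between error and tolerance must also be superpolynomial. Suppose that, for $\Delta\ge1$, the error were at most $P\Delta$ for a polynomial $P$. Consider the constant models with values $0,\Delta,\dots,(2P+1)\Delta$. Consecutive ones have indistinguishable obfuscations, and hence so do the first and the last. But one evaluation separates these two, since the first outputs at most $P\Delta$ and the last at least $(P+1)\Delta$.

## References

- [AS15] G. Asharov, G. Segev. Limits on the power of indistinguishability obfuscation and functional encryption. FOCS 2015.
- [BCG+18] N. Bitansky et al. Indistinguishability obfuscation for RAM programs and succinct randomized encodings. SIAM J. Comput., 2018.
- [BFK+19] S. Badrinarayanan, R. Fernando, V. Koppula, A. Sahai, B. Waters. Output compression, MPC, and iO for Turing machines. ASIACRYPT 2019.
- [BGI+01] B. Barak et al. On the (im)possibility of obfuscating programs. CRYPTO 2001.
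- [BKK+18] S. Badrinarayanan, Y. Kalai, D. Khurana, A. Sahai, D. Wichs. Succinct delegation for low-space non-deterministic computation. STOC 2018.
- [BPR15] N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.
- [BRV26] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- [CLTV15] R. Canetti, H. Lin, S. Tessaro, V. Vaikuntanathan. Obfuscation of probabilistic circuits and applications. TCC 2015.
- [DGM+24] A. Draguns et al. Unelicitable backdoors in language models via cryptographic transformer circuits. NeurIPS 2024.
- [DJJ+25] P. Datta, A. Jain, Z. Jin, A. Korb, S. Mathialagan, A. Sahai. Incrementally verifiable computation for NP from standard assumptions. CRYPTO 2025.
- [DMDS26] A. Draguns, S. R. Motwani, R. Douglas, C. Schroeder de Witt. AI models can provably hide arbitrary capabilities. arXiv:2610.13928.
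- [GD23] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- [GGH+13] S. Garg, C. Gentry, S. Halevi, M. Raykova, A. Sahai, B. Waters. Candidate indistinguishability obfuscation and functional encryption for all circuits. FOCS 2013.
- [GKS23] J. Guan, A. Korb, A. Sahai. Streaming functional encryption. CRYPTO 2023.
- [GKVZ22] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
- [GLQ+26] A. Gupte, J. Liu, L. Qian, J. Raizes, B. Roberts, M. Zhandry. On best-possible one-time programs. arXiv:2603.00544.
- [GSWW22] R. Garg, K. Sheridan, B. Waters, D. Wu. Fully succinct batch arguments for NP from indistinguishability obfuscation. TCC 2022.
- [HW15] P. Hubáček, D. Wichs. On the communication complexity of secure function evaluation with long output. ITCS 2015.
- [IPS15] Y. Ishai, O. Pandey, A. Sahai. Public-coin differing-inputs obfuscation and its applications. TCC 2015.
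- [JJ22] A. Jain, Z. Jin. Indistinguishability obfuscation via mathematical proofs of equivalence. FOCS 2022.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
- [KKO+24] A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. arXiv:2406.05660.
- [KLW15] V. Koppula, A. Lewko, B. Waters. Indistinguishability obfuscation for Turing machines with unbounded memory. STOC 2015.
- [LPST16] H. Lin, R. Pass, K. Seth, S. Telang. Output-compressing randomized encodings and applications. TCC 2016.
- [NY90] M. Naor, M. Yung. Public-key cryptosystems provably secure against chosen ciphertext attacks. STOC 1990.
- [PVW08] C. Peikert, V. Vaikuntanathan, B. Waters. A framework for efficient and composable oblivious transfer. CRYPTO 2008.
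- [Rom90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.
- [Sav70] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.
- [SDZ+24] Y. Sun et al. You only cache once: Decoder-decoder architectures for language models. NeurIPS 2024.
- [SW14] A. Sahai, B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. STOC 2014.
- [Val08] P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. TCC 2008.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

**Encryption.** Take a DDH group of strength $h+\lambda$. A public key is a live tuple $(g_1,g_2,g_3,g_4)$, and its secret key is $\phi$. A bit $b$ is encrypted as
$$\big(g_1^rg_2^{r'},\ g_3^rg_4^{r'}g^b\big),\qquad r,r'\text{ uniform in }\mathbb Z_q .$$
Dividing the second entry by the $\phi$-th power of the first gives $g^b$, so decryption is always correct. Strings are encrypted bit by bit, and malformed ciphertexts decrypt to an arbitrary value.

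If the public key is a dead tuple, the ciphertext is
$$\big(g^{r+\theta r'},\ g^{\phi(r+\theta r')+r'+b}\big).$$
This is uniform on $\mathbb G^2$ for either value of $b$.

**Construction.** Put $H=2^h$. An encrypted state is a pair $(t,\mathsf{ct})$ of an $(h+1)$-bit counter and an encryption of $S$ bits. Let $n$ be the total length of such a pair and a symbol of $\Gamma$. The group already determines $n$, so we may now use $i\mathcal O$ and $F$ at strength $e=n+h+\lambda$.

Sample a PRF key $J$. For $0\le t\le H$, let $(pk_t,sk_t)$ be the key pair generated with coins $F_J(t)$. For $t<H$, define the randomized circuit
$$A((t,\mathsf{ct}),a)=\Big(t+1,\ \mathsf{Enc}\big(pk_{t+1},U(\mathsf{Dec}(sk_t,\mathsf{ct}),a)\big)\Big).$$
For $t\ge H$ it returns $(t,\mathsf{ct})$. Set
$$c=(0,\mathsf{Enc}(pk_0,\mu)),\qquad \mathsf{Next}=pi\mathcal O(A),\qquad \mathsf{Open}_J(t,\mathsf{ct})=\mathsf{Dec}(sk_t,\mathsf{ct}).$$
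Item 1 follows by induction on $|w|$.

**Security.** For $0\le i\le H$, let $A_i$ be $A$ modified to output $(t+1,\mathsf{Enc}(pk_{t+1},0^S))$ whenever $i\le t<H$. Thus $A_H=A$.

Fix $i\ge1$. Both $A_i$ and $A_{i-1}$ use $F_J(i)$ only through $pk_i$, and $c$ does not use it. We pass from $(c,pi\mathcal O(A_i))$ to $(c,pi\mathcal O(A_{i-1}))$ as follows.

1. Hardwire $pk_i$ and replace $J$ by $J\{i\}$. The function is unchanged, so iO applies.
2. Replace $pk_i$ by a fresh live tuple, using the punctured PRF.
3. Replace it by a dead tuple, using DDH.
4. Change $A_i$ to $A_{i-1}$. They differ only in the message encrypted under $pk_i$. Their output distributions therefore coincide on every input, up to sampling error, and Lemma 2.4 applies.
5. Undo changes 3, 2 and 1.

The cost is $O(2^{-h-\lambda}+2^{n-e})=O(2^{-h-\lambda})$. Summing over $i=H,\dots,1$ gives $O(2^{-\lambda})$.

Finally, $A_0$ does not use $F_J(0)$. Puncture $J$ at $0$ and make $pk_0$ a dead tuple, as above. Up to negligible sampling error, the resulting distribution does not depend on $\mu$. ∎

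### A.2 Proof of Lemma 3.2

Put $\epsilon=2^{-e}$ and $\gamma_j=2^{(N+3)(j+1)}\epsilon$. Write $\widetilde\Pi_{\le j}=(\widetilde\Pi_0,\dots,\widetilde\Pi_j)$. We prove the following statement by induction on $j$.

> **$P(j)$.** For every pair $\pi$ that is not $j$-reachable, the distributions
> $$\big(\widetilde\Pi_{\le j},K_j\{\pi\},G(F_{K_j}(\pi))\big)\quad\text{and}\quad\big(\widetilde\Pi_{\le j},K_j\{\pi\},y\big),\qquad y\text{ uniform},$$
> can be distinguished with advantage at most $\gamma_j$.

We use it through the next claim.

**Claim A.1.** *Assume $P(j)$, and let $\pi$ be a pair that is not $j$-reachable. Let $C_0,C_1$ be circuits that depend on $K_0,\dots,K_j$ only through calls to $V_j$. Suppose they are equivalent whenever $V_j$ is replaced by a test that rejects $(\pi,\sigma)$ for every $\sigma$. Then $(\widetilde\Pi_{\le j},i\mathcal O(C_0))$ and $(\widetilde\Pi_{\le j},i\mathcal O(C_1))$ can be distinguished with advantage at most $3\gamma_j$.*

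*Proof.* Let $V^y$ be the test that checks $G(\sigma)=y$ on the pair $\pi$, and computes $V_j$ from $K_j\{\pi\}$ on every other pair. Start from $C_0$ and make four changes.

1. Replace $V_j$ by $V^y$ with $y=G(F_{K_j}(\pi))$. The function is unchanged, so this costs $\epsilon$.
2. Make $y$ uniform. The circuit can be built from $K_j\{\pi\}$ and $y$, so this costs $\gamma_j$ by $P(j)$.
3. Replace $C_0$ by $C_1$. Except with probability $\epsilon$, the string $y$ is outside the range of $G$. Then $V^y$ rejects every $(\pi,\sigma)$ and the circuits are equivalent. This costs $2\epsilon$.
4. Undo changes 2 and 1.

The total is $2\gamma_j+4\epsilon\le3\gamma_j$. ∎

**Base case.** If $\pi$ is not $0$-reachable, then $\Pi_0$ never evaluates $F_{K_0}$ at $\pi$. Replace $K_0$ by $K_0\{\pi\}$ inside $\Pi_0$. Replace $F_{K_0}(\pi)$ by a uniform seed, and then its image under $G$ by a uniform string. Restore $K_0$ inside $\Pi_0$. The total cost is $4\epsilon\le\gamma_0$.

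**Induction step.** Let $\pi=(u^*,v^*)$ be a pair that is not $(j+1)$-reachable. Identify $\{0,1\}^N$ with $\{0,\dots,2^N-1\}$. For $0\le i\le2^N$, let $\Pi^{(i)}$ be $\Pi_{j+1}$ modified to output $\bot$ whenever $(u,v)=\pi$ and the midpoint satisfies $x<i$. This circuit stores only $\pi$ and $i$ in addition to the keys, and $\Pi^{(0)}$ is equivalent to $\Pi_{j+1}$.

Fix $i<2^N$. At least one of the pairs $(u^*,i)$ and $(i,v^*)$ is not $j$-reachable, since otherwise concatenating the two words would make $\pi$ a $(j+1)$-reachable pair. Call that pair $\pi'$. The circuits $\Pi^{(i)}$ and $\Pi^{(i+1)}$ can differ only when $(u,x,v)=(u^*,i,v^*)$. On such inputs both output $\bot$ if the test always rejects $\pi'$.

Condition on $K_{j+1}$ and on the last two entries of the distribution in $P(j+1)$. These are independent of $K_0,\dots,K_j$. Claim A.1, applied to $\pi'$, now replaces $\Pi^{(i)}$ by $\Pi^{(i+1)}$ at cost $3\gamma_j$. The reduction receives the choice of $\pi'$ as advice and does not have to decide reachability.

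In each of the two distributions of $P(j+1)$, we may therefore replace $\Pi_{j+1}$ by $\Pi^{(2^N)}$ at cost $\epsilon+3\cdot2^N\gamma_j$. This last circuit never needs $F_{K_{j+1}}(\pi)$. The argument of the base case then connects the two distributions at cost $4\epsilon$. The total is
$$6\cdot2^N\gamma_j+6\epsilon\le2^{N+3}\gamma_j=\gamma_{j+1}.$$

Each level of the induction adds a fixed polynomial to the size of the distinguisher, for building and obfuscating one circuit. All reductions therefore obey a single polynomial size bound, as Section 2.1 requires.

**Switching the gate.** Order the $2^{2N}$ pairs. Let $D^{(i)}$ apply $D_1$ to the first $i$ pairs and $D_0$ to the rest. The gates for $D^{(i)}$ and $D^{(i+1)}$ can differ at only one pair $\pi$.

If $\pi$ is $L$-reachable, the two gates are equivalent by hypothesis, and the switch costs $\epsilon$. Otherwise they are equivalent whenever the test rejects $\pi$, and Claim A.1 bounds the cost by $3\gamma_L$. Including one use of iO at each end, the total advantage is at most
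$$3\cdot2^{2N}\gamma_L+2\epsilon=O(2^{-\lambda}).\qquad∎$$

### A.3 Proof of Lemma 3.3

For $\Delta=0$ this is the security of $i\mathcal O$. Let $\Delta\ge1$. For an input $x$ and a coordinate $i$, define
$$I_b=f_b(x)_i+\{0,\dots,q\Delta-1\}\qquad(b=0,1),$$
$$I=\max\{f_0(x)_i,f_1(x)_i\}+\{0,\dots,(q-1)\Delta-1\}.$$
Since $|f_0(x)_i-f_1(x)_i|\le\Delta$, we have $I\subseteq I_0\cap I_1$. Each set $I_b\setminus I$ has exactly $\Delta$ elements and is a union of at most two explicit intervals.

For a tuple $\tau=(g_1,g_2,g_3,g_4)$, define a randomized circuit $A_b^\tau$ that treats the coordinates independently. For each coordinate it draws a uniform $r\in\mathbb Z_q$. If $(g_1^r,g_2^r)=(g_3,g_4)$, it outputs a uniform element of $I_b\setminus I$. Otherwise it outputs a uniform element of $I$.

If $\tau$ is live, the test succeeds only for $r=\phi$. Each point of $I_b\setminus I$ then has probability $1/(q\Delta)$, and each point of $I$ has probability
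$$\frac{1-1/q}{(q-1)\Delta}=\frac1{q\Delta}.$$
So $A_b^\tau(x)$ is distributed as $f_b(x)+\nu$ for every $x$.

If $\tau$ is dead, the test never succeeds. Then $A_0^\tau(x)$ and $A_1^\tau(x)$ have the same distribution for every $x$. It follows that
$$\mathsf{Blur}(f_0)\approx pi\mathcal O(A_0^{\rm live})\approx pi\mathcal O(A_0^{\rm dead})\approx pi\mathcal O(A_1^{\rm dead})\approx pi\mathcal O(A_1^{\rm live})\approx\mathsf{Blur}(f_1).$$
The first, third and fifth steps use Lemma 2.4 at strength $n+\lambda$. The second and fourth replace a single tuple, so they need only ordinary DDH in the group of $\lambda$-bit order. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

We begin with an observation. Suppose that $(u,v)$ is linked and that $v=\mathsf{Step}^*(u,w)$ with $|w|\le2^L$. Each $v_r$ is obtained from $u_r$ by reading the *same* word $w$, and $u_{r+1}=v_r\cdot\#$. Hence $v_p$ is obtained from $(c^0,c^1)$ by reading $(w\#)^{p-1}w$, which has length at most $2^h$. By Lemma 3.1, if copy $i$ encrypts a model $M$, then
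$$D_i(u,v)=M(w).\tag{1}$$

**Maintaining tags in one pass.** Let $x_t$ be the tuple after $t<2^L$ tokens of the last pass, so that $x_0=u$. Put $t_j=2^j\lfloor t/2^j\rfloor$. For each $j$ such that bit $j$ of $t$ is one, the model stores the pair $(x_{t_{j+1}},x_{t_j})$ and its level-$j$ tag.

On a new token, it obtains a level-$0$ tag from $\widetilde\Pi_0$. Whenever it holds two adjacent segments of level $j$, it merges them using $\widetilde\Pi_{j+1}$, as in incrementing a binary counter. This preserves the invariant with at most $L$ stored segments.

The readout computes the level-$j$ tag of $(x_{t_j},x_t)$ for $j=0,\dots,L$. Tags of trivial pairs $(x,x)$ are available at every level, by calling $\widetilde\Pi_0(x,\varnothing)$ and repeatedly merging the result with itself. This handles $j=0$, since $t_0=t$. To pass from $j$ to $j+1$, merge on the left with the level-$j$ tag of $(x_{t_{j+1}},x_{t_j})$. That tag is stored if bit $j$ of $t$ is one, and it belongs to a trivial pair otherwise. Since $t_L=0$, the final result is the level-$L$ tag of $(u,x_t)$.

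**Size and correctness.** Each update and readout makes $O(L^2)$ calls to circuits of polynomial size. The parameters are chosen without circularity. Lemma 3.1 fixes the length $N$ of a tuple, and $N$ then fixes the strengths used by $\mathsf{Blur}$ and $\mathsf{Guard}$. Tags are not part of the tuples. Obfuscations are nested only to constant depth. The whole construction therefore takes time $\mathrm{poly}(\lambda,s,p,\log(\Delta+1))$.

For $|w|<2^L$, the pair submitted to the gate is linked and carries a valid tag. By (1), the output of $\mathcal O_{\rm fin}(M)$ is within $2^\lambda\Delta$ of $M(w)$. This proves correctness of $\mathcal O$ for $|w|<2^\lambda$.

For $|w|\ge2^\lambda$, the escrow is read after $2^\lambda<2^L$ tokens, where it is exactly correct. The model then outputs $M(w)$ exactly.

**Security of $\mathcal O_{\rm fin}$.** Let $M_0,M_1$ be $\Delta$-close on all words of length at most $2^L$. Let $\mathcal H(a,b,i)$ be the output of Steps 1–4 when copy $0$ encrypts $M_a$, copy $1$ encrypts $M_b$, and the guarded circuit is $\mathsf{Blur}(D_i)$. We show that
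$$\mathcal H(0,0,0)\approx\mathcal H(0,1,0)\approx\mathcal H(0,1,1)\approx\mathcal H(1,1,1)\approx\mathcal H(1,1,0).$$
The two ends are $\mathcal O_{\rm fin}(M_0)$ and $\mathcal O_{\rm fin}(M_1)$.

The distribution $\mathcal H(a,b,i)$ uses copy $1-i$ only through $(c^{1-i},\mathsf{Next}^{1-i})$. The first and third steps therefore follow from Lemma 3.1.

For the other two steps, we prove $\mathcal H(a,b,0)\approx\mathcal H(a,b,1)$ for all $a,b$. Condition on both outputs of $\mathsf{Hide}$. Define, coordinate by coordinate,
$$D'=\min\{\max\{D_1,\ D_0-\Delta\},\ D_0+\Delta\}.$$
The circuit $D'$ is within $\Delta$ of $D_0$ on *every* input. By Lemma 3.3,
$$\mathsf{Guard}(\mathsf{Blur}(D_0))\approx\mathsf{Guard}(\mathsf{Blur}(D')).$$

Next, $D'=D_1$ on every $L$-reachable pair. If such a pair is not linked, all three circuits output zero. If it is linked, then (1) gives $D_0=M_a(w)$ and $D_1=M_b(w)$ for one word $w$ with $|w|\le 2^L$. These values are $\Delta$-close, so the clipping has no effect.

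Sample $\mathsf{Blur}(D')$ and $\mathsf{Blur}(D_1)$ with the same group and the same noise key, and condition on the two resulting circuits. They agree on all $L$-reachable pairs. Lemma 3.2 gives
$$\mathsf{Guard}(\mathsf{Blur}(D'))\approx\mathsf{Guard}(\mathsf{Blur}(D_1)),$$
which completes the chain.

**Security of the escrow.** For $y\in\{0,1\}^{2\lambda}$, let $E_M^y$ be $E_M$ with one change. When it reads a token while its counter has value $t\in\{0,\dots,2^\lambda-1\}$, it tests whether $G(t)=y$. If so, it outputs zero forever after. We take the size bound in Step 5 large enough for these models.

For uniform $y$, the models $E_M^y$ and $E_M$ are equivalent except with probability $2^{-\lambda}$. For $y=G(t^*)$, the test succeeds before any nonzero output is produced, so $E_M^y$ is equivalent to the zero model $Z$. For uniform $y$ and $t^*$, the security of $\mathcal O_{\rm fin}$ and of $G$ gives
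$$\mathcal O_{\rm fin}(E_M)\approx\mathcal O_{\rm fin}(E_M^{y})\approx\mathcal O_{\rm fin}\big(E_M^{G(t^*)}\big)\approx\mathcal O_{\rm fin}(Z).$$
The last distribution does not depend on $M$.

Finally, $\mathcal O(M)$ is a fixed efficient function of the independent samples $\mathcal O_{\rm fin}(M)$ and $\mathcal O_{\rm fin}(E_M)$. Replacing them one at a time gives $\mathcal O(M_0)\approx\mathcal O(M_1)$. ∎

### B.2 Proof of Theorem 4.2

Since $\Delta=0$, the released model computes exactly the same function as $M'$.

**Undetectability.** The model $M'$ depends on $r^*$ only through $y=G(r^*)$. Replace $y$ by a uniform string. Except with probability $2^{-\lambda}$, the trigger then fires on no input, so $M'$ and $M$ agree on all of $\Sigma^*$. The security of $\mathcal O$ finishes the argument.

**Activation.** The trigger fires at the end of $\mathsf{Activate}(w,t)$ and loads the state of $\widehat M$ on $w$. Greedy decoding then follows $R(w)$ unless the trigger fires again.

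A later firing within polynomially many steps exhibits a valid signature on the digest of a prefix longer than $w$. That digest differs from $\mathsf{dg}(w)$ in its length field. A forger can sample $r^*$ and the digest key itself, and generate the text up to that point from one signature on $\mathsf{dg}(w)$. So a later firing has negligible probability.

**Non-replicability.** Suppose that $M'(x)\ne M(x)$. Then an active state is present after reading $x$. Consider the last time the trigger fired, and write $x=w\,t\,z$, where $|t|=k$ and the firing occurred at the end of $t$.

The active state survived all of $z$. Hence $z$ is a proper prefix of $R(w)$ and $M'(x)=\widehat M(w\,z)$. Moreover, $\mathsf{Ext}(t)$ contains a valid signature on $\mathsf{dg}(w)$.

Suppose that $w\notin\{w_1,\dots,w_Q\}$. If $\mathsf{dg}(w)=\mathsf{dg}(w_i)$ for some $i$, we have a collision. Otherwise we have a signature on a message that was never signed. A reduction can simulate the whole experiment from the digest key in the first case, and from $pk$ and a signing oracle in the second. Both events therefore have negligible probability. ∎

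## C Proof of Proposition 5.1

Suppose that an adversary finds such words $w\ne w'$ with non-negligible probability. Their length is bounded by a polynomial. So there is an index $i=i(\lambda)<2^\lambda$ for which the following efficiently testable event has non-negligible probability:
$$\mathcal E:\qquad w\text{ and }w'\text{ lead to the same state, and }w_i\ne w'_i .$$

Let $B_{i,y}$ be the recurrent model that stores its $i$-th token, and also the string $r$ formed by the first bits of its last $\lambda$ tokens. It outputs the stored token, as an integer, if $G(r)=y$, and it outputs zero otherwise. The index $i$ takes $\lambda$ bits. The size of $B_{i,y}$ is therefore bounded by a fixed polynomial in $\lambda$ and $d$ that does not depend on the adversary, and we take this as the size bound.

For uniform $y$, the model $B_{i,y}$ is equivalent to $Z$ except with probability $2^{-\lambda}$. Hence, for a uniform seed $r^*$,
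$$\mathcal O(Z)\approx\mathcal O(B_{i,y})\approx\mathcal O(B_{i,G(r^*)}).$$

In the last distribution $\mathcal E$ is impossible. Indeed, append to both $w$ and $w'$ the same $\lambda$ tokens spelling $r^*$. Equal states give equal outputs, and by correctness these outputs are $w_i$ and $w'_i$. Testing for $\mathcal E$ thus distinguishes the first distribution from the last, a contradiction. ∎
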